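# Model-Free Control of Surjective Pure Feedback Systems with Pure State Constraints: Finitely Many Short Violations under Strict Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies tracking under state- and time-dependent bounds on all states of an unknown pure feedback system. The plant is time-invariant and locally Lipschitz, with additive disturbances of unknown size. The state is measured exactly and the input is unrestricted. The only controllability assumption is that each right-hand side is onto as a function of the next state, so control directions may be unknown and may change with the state.

For any ε > 0 and any continuous, nonempty constraints known in advance, one controller is constructed for this whole class. It keeps the tracking error within a prescribed bound if the error starts there, and it meets the state constraints outside time intervals of total length at most ε. Suppose that some controller which knows the plant can eventually meet the constraints, with bounded signals and positive clearance, against slightly larger disturbances. Then these intervals are finite in number, and the state and input are bounded. The critical disturbance amplitude for eventual constraint satisfaction is therefore the same with and without a model. The violations cannot be removed: on a family of second-order plants, no deterministic controller that keeps the tracking bound can uniformly limit their number, their size or the time of the last one.

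## I. Introduction

Limits on position, speed or current belong to most control specifications, and they must often be met without a reliable model. Tee et al. [2] treated output constraints with barrier Lyapunov functions (BLFs). Liu and Tong [3] carried the method to pure feedback systems with constant bounds on all states. Such designs need the virtual controls to respect the bounds, a feasibility condition that is checked offline [4]. Zhao and Song [5] transformed the states to avoid this check. Mishra and Verma [1] posed the problem for *pure state constraints* $|x_i|<\Psi_i(\bar x_i,t)$, whose bounds depend on the state itself.

Some feasibility hypothesis is unavoidable. For $\dot x_1=x_2+2$, $\dot x_2=u$, no input keeps $|x_1|<1$ and $|x_2|<1$ for two time units. This plant meets the assumptions of [1], so Theorem 1 of that paper cannot hold as stated. The question behind these works is how much of what is achievable with a model remains achievable without one.

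Funnel and prescribed performance control address this question for output constraints [6], [7]. Unknown control directions of fixed sign are treated in [8]. The high-gain property of Berger et al. [9] admits non-affine inputs, but asks one gain value to work on a whole compact set of states. Recent model-free designs assume a sign-definite input gain [10] or relative degree one [11]. None of these enforces given bounds on the remaining states. For *known* triangular plants, surjectivity of the right-hand sides already gives global controllability and stabilizability [12], [13].

In another line of work, Mårtensson [14] showed that an unknown linear plant can be stabilized once the order of a stabilizing regulator is known. Closest to our guarantee is that of Ho et al. [15], who bound the number of constraint violations in discrete time. They need a known, compactly parametrized model family and a robust design for each of its members. Hashimoto et al. [16] learn finite abstractions for safety from known regularity bounds.

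Our controller needs no such knowledge, and is designed in three steps. First, a barrier feedback with a rotating phase confines any chosen state to a moving tube. It combines the recursion of [7] with the probing idea of Nussbaum [17], in the nonlinear PI form of Ortega et al. [18]. Second, state-dependent tubes move the whole state close to any target in an arbitrarily short time. Third, this transfer restarts a safety game played against the transitions observed so far. The optimism about untried inputs follows [19]. The analysis of the game uses extremal aiming [20] and the principle that a robustness margin makes finite abstractions complete [21].

The contributions, under Assumptions 1–3 below, are as follows.

1. One controller keeps the tracking bound at all times and the pure state constraints up to a total time $\varepsilon$. If the problem is strictly feasible, the violations stop and the signals are bounded (Theorem 1). The constraint set need not be controlled invariant.
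2. For a tracking bound alone, an explicit feedback with $n$ integrators suffices under mere surjectivity, if the reference and the bound are regular (Theorem 2). Both results have multivariable versions (Theorem 3).
3. Deterministic model-free controllers cannot in general avoid violations, even when a model-based controller can (Theorem 4).

**Table I. Comparison with earlier results**

| Work | Knowledge of the plant | Guarantee |
|---|---|---|
| [7] | Control directions | Tracking bound |
| [8], [9] | Fixed directions, or high-gain property | Tracking bound |
| [12], [13] | Exact surjective model | Controllability, stabilization |
| [15] | Compact model family with robust designs | Finitely many violations |
| This paper | Surjectivity | Tracking bound; violation time at most $\varepsilon$; finitely many violation intervals if strictly feasible |

Section II states the problem, Section III designs the controller, and Section IV analyses the closed loop. Section V gives examples and the impossibility result, and Section VI concludes. The following notation is used.

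- $\mathbb N_n=\{1,\dots,n\}$ and $\bar x_i=(x_1,\dots,x_i)$. The vector $\bar x_0$ is empty.
- $|\cdot|$ is the Euclidean norm and $B(p,r)$ is the closed ball.
- A function is *regular* on an interval if it is bounded and globally Lipschitz there.

## II. System Description and Problem Statement

Consider the system

$$\dot x_i=f_i(\bar x_i,x_{i+1})+\delta_i(\bar x_i)\nu_i(t),\quad i\in\mathbb N_n,\qquad y=x_1,\tag{1}$$

where $x_i\in\mathbb R$ and $x_{n+1}=u\in\mathbb R$. The disturbance $\nu:[0,\infty)\to[-1,1]^n$ is any measurable function. The state is measured, while $f=(f_i)$, $\delta=(\delta_i)$ and $\nu$ are unknown. The admissible set at time $t$ is

$$\Omega_t=\{x:\ |x_1-y_d(t)|<\rho(t),\ \ |x_i|<\Psi_i(\bar x_i,t)\ \ \forall i\in\mathbb N_n\}.\tag{2}$$

*Problem Statement:* Given $\varepsilon>0$, find a controller, independent of the plant, such that (i) $|y-y_d|<\rho$ at all times; (ii) $x(t)\in\Omega_t$ except for a total time $\varepsilon$; and (iii) the violations stop and the signals are bounded whenever a model-based controller can achieve this with a margin.

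*Assumption 1:* The functions $f_i$ and $\delta_i\ge0$ are locally Lipschitz.

*Assumption 2 [12]:* For every $i$ and $\bar x_i$, the map $f_i(\bar x_i,\cdot):\mathbb R\to\mathbb R$ is onto.

*Assumption 3:* The functions $y_d,\rho,\Psi_i$ are continuous and known in advance, and $\Omega_t\neq\emptyset$ for all $t\ge0$.

*Remark 1:* The term $\beta_ix_{i+1}$ of [1] is absorbed in $f_i$. A disturbance $d_i(\bar x_i,t)$ with $|d_i|\le\delta_i(\bar x_i)$ has the form $\delta_i\nu_i$ along any solution. No bound on its derivative is needed. □

The next definitions describe the model-based controllers with which ours is compared.

*Definition 1:* A *strategy* consists of an initial state and a map from disturbances $\nu$ to locally bounded measurable inputs $u$, for which the solution exists on $[0,\infty)$. The map is causal: disturbances that agree on $[0,t]$ give inputs that agree almost everywhere on $[0,t]$.

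A strategy may thus use the model, observe the current disturbance and choose its initial state.

*Definition 2:* A trajectory *settles* if there are $T$, $R$ and $\gamma>0$ such that

$$|x(t)|\le R,\qquad B(x(t),\gamma)\subset\Omega_t,\qquad |u(t)|\le R\tag{3}$$

for $t\ge T$, the last inequality almost everywhere. The problem is *feasible* if some strategy makes every trajectory settle. It is *strictly feasible*, with margin $\eta>0$, if it is feasible after every $\delta_i$ is replaced by $\delta_i+\eta$.

The constants in (3) may depend on the disturbance. The following lemma makes them uniform.

*Lemma 1:* Suppose every trajectory of a strategy settles. Then there are $\nu^*$, $t_*\ge0$, $R$ and $\gamma>0$ such that (3) holds for $t\ge t_*$ along the trajectory of every $\nu$ that agrees with $\nu^*$ on $[0,t_*]$.

*Proof.* Suppose not, and put $\nu^0=0$, $T_0=0$. Inductively choose $\nu^N$, equal to $\nu^{N-1}$ on $[0,T_{N-1}]$, and $T_N\ge T_{N-1}+1$, so that the trajectory of $\nu^N$ fails (3) on $[T_{N-1},T_N]$ with $R=N$ and $\gamma=1/N$. Let $\nu$ equal $\nu^N$ on $[0,T_N]$ for every $N$. By causality its trajectory has all these failures, so it does not settle. ∎

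## III. Model-Free Controller

### A. Barrier feedback with a rotating phase

Fix a level $j$, a starting time $t_0$, a centre $\alpha_{j-1}(t,\bar x_{j-1})$ and a radius $\psi_j(t)>0$. The centre and radius are locally Lipschitz, and $|x_j-\alpha_{j-1}|<\psi_j$ at $t_0$. For $i=j,\dots,n$ define

$$\begin{aligned}
z_i&=\frac{x_i-\alpha_{i-1}}{\psi_i}, & k_i&=\frac1{1-z_i^2}, & \dot\zeta_i&=k_i,\\
\alpha_i&=c_i+k_i\sin(k_i+\zeta_i), & \psi_{i+1}&=\frac1{k_i}, & u&=\alpha_n.
\end{aligned}\tag{4}$$

Here $\zeta_i(t_0)=0$ and $c_n=0$. For $i<n$, the constant $c_i$ is chosen so that $z_{i+1}(t_0)=0$. The function $\frac12\log k_i$ is the usual BLF, and $\zeta_i$ matters only modulo $2\pi$. The closed loop has a unique maximal solution in the region where all $|z_i|<1$.

*Lemma 2:* Let Assumptions 1 and 2 hold, and let the solution exist on $I=[t_0,t_1)$, $t_1\le\infty$. Suppose $\bar x_{j-1}$, $\alpha_{j-1}$, $\psi_j$ and $1/\psi_j$ are regular on $I$ along it. Then $x_i$, $k_i$ and $\alpha_i$ are regular on $I$ for $j\le i\le n$. If $t_1<\infty$, the solution extends beyond $t_1$.

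*Proof.* We proceed by induction on $i$. Suppose $\bar x_{i-1}$, $\alpha_{i-1}$, $\psi_i$ and $1/\psi_i$ are regular, and drop the index $i$ from $z,k,\zeta,\alpha,\psi,c$.

**Step 1: Values of $x_{i+1}$ that push inward.** The vector $\bar x_i$ stays in a compact set $K$, and $\psi\le\bar\psi$ for a constant $\bar\psi$. Also $|x_{i+1}-\alpha|\le1/k$, including when $i=n$. Almost everywhere,

$$\dot k=\frac{2k^2z}{\psi}\big(f_i(\bar x_i,x_{i+1})+g\big),\qquad g=\delta_i\nu_i-\dot\alpha_{i-1}-z\dot\psi,\tag{5}$$

and $|g|\le C$ for a constant $C$.

For each $\xi\in K$ and $s=\pm1$, Assumption 2 gives $v$ with $sf_i(\xi,v)<-C-1$. By continuity and compactness, there are $\lambda>0$ and a finite set $V$ such that each pair $(\xi,s)$ has some $v\in V$ with

$$sf_i(\xi',v')\le-C-1\quad\text{whenever }|\xi'-\xi|\le\lambda,\ |v'-v|\le\lambda.\tag{6}$$

Choose $\sigma>0$ such that each of the two curves $t\mapsto(\bar x_{i-1},\alpha_{i-1}\pm\psi)$ moves by at most $\lambda/2$ in time $\sigma$. Then choose

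$$\kappa>\max\Big\{k(t_0),\ 2,\ \frac2\lambda,\ \frac{4\bar\psi}\lambda,\ 4\bar\psi,\ 2\max_{v\in V}|v-c|,\ \frac{3\pi}\sigma\Big\}.$$

**Step 2: A short interval.** Let $k\ge\kappa$ on $[t',t'']\subset I$, with $t''-t'\le\sigma$. We claim that

$$k(t'')\le k(t')+3\pi-\kappa(t''-t').\tag{7}$$

On this interval $1-|z|\le1/\kappa$. Hence $z$ has a constant sign $s$, $|z|\ge1/2$, and $x_i$ is within $\lambda/4$ of $\alpha_{i-1}+s\psi$. It follows that $\bar x_i$ stays within $\lambda$ of $\xi=\bar x_i(t')$. Take $v$ as in (6). At almost every time at which $|\alpha-v|<\lambda/2$, we have $|x_{i+1}-v|\le\lambda$, and therefore

$$\dot k\le-k^2/\bar\psi\le-4k.\tag{8}$$

Put $A(k)=\arcsin((v-c)/k)$ and $\Phi=k+\zeta-A(k)$. For $k\ge\kappa$ we have $|A|\le\pi/6$ and $|A'|\le1/2$. Wherever (8) holds,

$$\dot\Phi=(1-A')\dot k+k\le-k<0.$$

If $\Phi\in2\pi\mathbb Z$, then $\alpha=v$. So $\Phi$ is strictly decreasing near every such time, and it cannot reach a multiple of $2\pi$ from below. Hence $\Phi(t'')-\Phi(t')\le2\pi$. Since $\dot\zeta\ge\kappa$, this gives (7).

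**Step 3: Boundedness.** If $k(t)>\kappa$, go back to the last time at which $k=\kappa$. Divide the elapsed time into intervals of length $\sigma$ and one shorter remainder. By (7), $k$ has no net increase over a full interval and gains at most $3\pi$ over the remainder. Thus $k\le\kappa+3\pi$ on $I$.

Consequently $\alpha$ and $x_{i+1}$ are bounded. By (1), (4) and (5), so are $\dot x_i$, $\dot\zeta$ and $\dot k$. Hence $\bar x_i$, $k_i$, $\alpha_i$, $\psi_{i+1}$ and $1/\psi_{i+1}$ are regular, which completes the induction. If $t_1<\infty$, the solution has a limit at $t_1$ with all $|z_i|<1$, so it extends. ∎

*Remark 2:* The useful value $v$ changes with the state, and it need not admit a continuous selection. Each change costs at most $3\pi$ in $k$. The rotation of the phase repays this cost at a rate that grows with $k$. □

### B. Transfer of the whole state

Given a time $t_0$, a target $p\in\mathbb R^n$ and numbers $\mu,\tau>0$, a *transfer* consists of $n$ stages. Stage $j$ starts at $t_{j-1}$ and applies (4) at level $j$ with

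$$\begin{aligned}
\psi_j&=\mu,\qquad \alpha_{j-1}=(1-\theta_j)\,x_j(t_{j-1})+\theta_j\,p_j,\\
\theta_j&=\frac{n(t-t_{j-1})}{\tau}+\frac{|\bar x_{j-1}(t)-\bar x_{j-1}(t_{j-1})|^2}{\mu^2}.
\end{aligned}\tag{9}$$

The stage ends at the first time $t_j$ at which $\theta_j=1$. The tube (9) is itself a pure state constraint. It forces $x_j$ to arrive before the states already placed have drifted by more than $\mu$.

*Lemma 3:* Under Assumptions 1 and 2, for every initial state and disturbance, the transfer ends by time $t_0+\tau$ with bounded signals, and $|x(t_n)-p|\le n^2\mu$. Throughout, $x_1$ stays within $n\mu$ of the segment joining $x_1(t_0)$ and $p_1$.

*Proof.* In stage $j$, let $I$ be the maximal interval on which the solution exists and $\theta_j<1$. Its length is at most $\tau/n$. On $I$, the vector $\bar x_{j-1}$ stays within $\mu$ of its starting value, and $x_j$ stays within $\mu$ of a fixed segment. Thus $\bar x_j$ is bounded, and (1) shows that $\bar x_{j-1}$ is regular. So are $\theta_j$ and $\alpha_{j-1}$.

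By Lemma 2 the signals are bounded and the solution extends past the end of $I$. Hence $\theta_j=1$ there, and $|x_j(t_j)-p_j|<\mu$. Each later stage displaces $x_j$ by at most $\mu$. Both assertions follow. ∎

Suppose $x_1(t_0)$ and $p_1$ both satisfy the tracking bound at time $t_0$. By convexity and continuity, the bound then holds throughout the transfer if $\mu$ and $\tau$ are small enough. This choice uses only known quantities, and we always make it. We also take $\tau\le\varepsilon2^{-r}$ for the $r$th transfer.

### C. Learning the safe inputs

At *resolution* $m\ge1$, put

$$b=2^{-m},\quad h=b^2,\quad q=b^3,\quad \mathcal L=(q/n)\mathbb Z^n,\quad U=b\mathbb Z\cap[-m,m].$$

Let $[x]$ be a nearest point of $\mathcal L$, so that $|[x]-x|\le q$. For $l=0,1,\dots$ define

$$S_l=\{p\in\mathcal L:\ |p|\le m,\ B(p,2b)\subset\Omega_t\ \ \forall t\in[lh,(l+3)h]\}.\tag{10}$$

A *trial* of $(p,a)\in\mathcal L\times U$ starts with $|x-p|\le q$ and applies $u=a$. If $|x-p|$ reaches $b$ within time $h$, the trial stops at once with outcome $p'=\bot$. Otherwise it stops after time $h$ with outcome $p'=[x]$. The *record* $E$ is the set of triples $(p,a,p')$ observed at the current resolution.

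Call a family $(H_l)_{l\ge0}$ with $H_l\subset S_l$ *invariant* if every $p\in H_l$ has an input $a\in U$ such that

$$(p,a,p')\in E\ \Longrightarrow\ p'\in H_{l+1}.\tag{11}$$

An untried input always qualifies. Unions of invariant families are invariant, so there is a largest one, denoted $(G_l)$. It depends only on $m$, $E$ and the constraints.

Suppose now that the problem is strictly feasible with margin $\eta$. Apply Lemma 1 to the plant with bounds $\delta_i+\eta$, obtaining $t_*,R,\gamma$. On the set $|x|\le R+1$, $|u|\le R$, let $L>0$ be a Lipschitz constant of $f$ and $\delta$, and put

$$M=1+\sqrt n\,\eta+\max(|f|+|\delta|).$$

These constants are used only in the analysis.

*Lemma 4:* In this situation, suppose

$$m\ge R+1,\qquad b<\min\Big\{\frac\gamma4,\ \frac\eta{8M^2},\ \frac\eta{14L}\Big\}.\tag{12}$$

Then, for every record that (1) can produce, $G_l\ne\emptyset$ whenever $lh\ge t_*$.

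*Proof.* Denote the state and input trajectories covered by Lemma 1 by $(w,v)$, and let $W_t$ be the set of their states at time $t$. Put

$$H_l=\{p\in\mathcal L:\ \operatorname{dist}(p,W_{lh})<b\}\quad\text{if }lh\ge t_*,$$

and $H_l=\emptyset$ otherwise. For $lh\ge t_*$ this set is nonempty, since $q<b$. It suffices to show that $(H_l)$ is invariant. As $M\ge\max\{1,\eta\}$, (12) gives $b<1/8$, $b<\eta/8$ and $\eta h\le Mh<b/8$.

Let $p\in H_l$. Choose $w_0\in W_{lh}$ such that $e=p-w_0$ has $|e|<b$. Take a disturbance that produces $w_0$, and replace it after time $lh$ by the constants $\operatorname{sign}e_i$. By causality, the resulting trajectory $(w,v)$ still has $w(lh)=w_0$, and it is covered by Lemma 1.

For $t\in[lh,(l+3)h]$ we have $|w(t)-p|\le b+3Mh<2b$. Hence $B(p,2b)\subset B(w(t),\gamma)\subset\Omega_t$. Also $|p|\le R+1\le m$, so $p\in S_l$.

Choose $a\in U\cap[-R,R]$ to minimize $\langle e,f(p,a)\rangle$. Every point of $[-R,R]$ is within $b$ of this grid, so

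$$\langle e,f(p,a)\rangle\le\langle e,f(p,v')\rangle+Lb|e|\qquad\text{for all }|v'|\le R.\tag{13}$$

Consider any trial of $(p,a)$, at any time and under any disturbance. Its state $x$ stays within $q+Mh<b$ of $p$, so its outcome is not $\bot$. Shift time so that the trial and the piece of $w$ starting at $w_0$ both occupy $[0,h]$. There $|x-p|\le b$ and $|w-p|\le2b$. By (13), almost everywhere,

$$\begin{aligned}
\langle e,\dot x-\dot w\rangle&\le4Lb|e|+\sum_i|e_i|\big(\delta_i(\bar x_i)-\delta_i(\bar w_i)-\eta\big)\\
&\le(7Lb-\eta)|e|\le-\tfrac\eta2|e|.
\end{aligned}$$

Let $\Delta=\int_0^h(\dot x-\dot w)\,dt$, so that $|\Delta|\le2Mh$. Then

$$|e+\Delta|^2\le|e|^2-\eta h|e|+4M^2h^2\le b^2-\tfrac12\eta hb\le\big(b-\tfrac14\eta h\big)^2.$$

The middle inequality uses $4M^2h\le\eta b/2$ and the fact that $r^2-\eta hr$ is largest on $[0,b]$ at $r=b$. Finally,

$$p'-w(h)=(p'-x(h))+(x(0)-p)+e+\Delta,$$

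so $|p'-w(h)|\le2q+b-\eta h/4<b$. Thus every possible outcome lies in $H_{l+1}$, which proves (11). ∎

### D. The complete controller

The controller is given in Table II. It starts in the mode *Restart* with $m=1$ and $E=\emptyset$. All choices are made by fixed rules.

**Table II. Model-free controller**

| Mode | Action, starting at time $t$ |
|---|---|
| Restart | Put $l=\lfloor t/h\rfloor$. If $G_l=\emptyset$, go to Refine. Otherwise choose $p\in G_l$, transfer to within $q$ of $p$ in time at most $h$, and go to Hold. |
| Hold | Choose $a$ satisfying (11) for $p$ and $G_{l+1}$. Run the trial, add $(p,a,p')$ to $E$, and update $G$. If $p'\in G_{l+1}$, replace $(p,l)$ by $(p',l+1)$ and repeat Hold. Otherwise go to Restart. |
| Refine | Take the least integer $N\ge1$ for which some $p\in B(0,N)$ has $B(p,2/N)\subset\Omega_s$ for all $s\in[t,t+2/N]$. Transfer to within $1/N$ of $p$ in time at most $1/N$. Wait with $u=0$ for time $1/N$, stopping early if $x$ reaches the boundary of $B(p,2/N)$. Increase $m$ by one, empty $E$, and go to Restart. |

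By Assumption 3, the set $\{(t,x):x\in\Omega_t\}$ is relatively open and has nonempty sections. Hence $N$ exists, and by compactness it is bounded on bounded time intervals. The wait prevents refinements from accumulating in finite time.

## IV. Boundedness and Constraint Satisfaction

**Theorem 1:** Let Assumptions 1–3 hold, let $\varepsilon>0$, and let $|x_1(0)-y_d(0)|<\rho(0)$. For every disturbance, the system (1) with the controller of Table II has the following properties.

i) The solution exists on $[0,\infty)$, has finitely many switchings on bounded intervals, and satisfies $|y-y_d|<\rho$ at all times.

ii) We have $x(t)\in\Omega_t$ outside the transfer intervals, whose total length is at most $\varepsilon$.

iii) If the problem is strictly feasible, there are finitely many transfers, $x$ and $u$ are bounded, and the trajectory settles.

iv) If moreover the constants of Section III-C satisfy $t_*=0$ and $\eta,\gamma\le1$, the number of transfers is at most $C\min\{\eta,\gamma\}^{-(5n+2)}$. Here $C$ depends only on $n,R,f,\delta$.

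**Proof i).** A transfer made in Restart ends in $[lh,(l+2)h]$, and a trial that is followed directly by another lasts exactly $h$. By induction, the trial with index $l$ takes place within $[lh,(l+3)h]$. During it $p\in G_l\subset S_l$ and $|x-p|\le b$, so

$$B(x(t),b)\subset\Omega_t.\tag{14}$$

During a wait, $x(t)\in\Omega_t$ by construction. Hence every transfer starts with the tracking bound satisfied. Its target lies in $\Omega_t$ at the starting time. By Section III-B, it terminates and preserves the bound.

It remains to exclude an accumulation of switchings. Let $P_m<\infty$ be the number of possible triples at resolution $m$. If a trial produces a triple already in $E$, then $G$ is unchanged and $p'\in G_{l+1}$ by the choice of $a$. So each return from Hold to Restart enlarges $E$, and

$$\text{at most }P_m+1\text{ transfers occur at resolution }m.\tag{15}$$

All but finitely many trials at this resolution last $h$. Thus switchings cannot accumulate at a fixed resolution.

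Among refinements that begin before a time $T$, the integer $N$ is bounded. Their waits therefore take place in a fixed compact set, with $u=0$ and bounded speed. Each wait lasts $1/N$ or covers a distance of at least $1/N$. Their durations have a positive lower bound, so only finitely many begin before $T$.

**Proof ii).** The constraints hold during trials and waits. The transfers last at most $\sum_{r\ge1}\varepsilon2^{-r}=\varepsilon$ in total.

**Proof iii).** Suppose there were infinitely many refinements. By i), their times tend to infinity. One of them would then be triggered at a resolution satisfying (12), with $lh\ge t_*$. This requires $G_l=\emptyset$, contrary to Lemma 4.

Hence $m$ is eventually constant, and (15) shows that there are finitely many transfers. The signals are bounded up to the end of the last one. Afterwards the controller stays in Hold, where $|x|\le m+1$, $|u|\le m$ and (14) holds.

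**Proof iv).** There are at most $(3mn/q)^n$ points $p$ and $3m/b$ inputs. Each pair has at most $(6nb/q)^n$ outcomes. Hence

$$P_m+1\le C_n\,m^{n+1}2^{(5n+1)m}\le C_n'\,2^{(5n+2)m}.$$

Since $t_*=0$, the resolution never exceeds the least $m_*$ satisfying (12). This satisfies $2^{m_*}\le C'/\min\{\eta,\gamma\}$, where $C'$ depends only on $n,R,f,\delta$. Summing (15) over $m\le m_*$ gives the bound. ∎

Any controller that makes every trajectory settle defines a strategy. Feasibility is therefore necessary for the conclusion of iii), and only the arbitrarily small margin separates it from the hypothesis.

*Corollary 1:* Under the hypotheses of Theorem 1, let $\delta_i\equiv D$. Let $D^*$ be the supremum of the amplitudes $D$ for which the problem is feasible. For $D<D^*$, the controller of Table II makes every trajectory settle. For $D>D^*$, no strategy does.

*Proof.* If $D<D^*$, some $D'>D$ is feasible, and Theorem 1 applies with $\eta=D'-D$. The second claim is the definition of $D^*$. ∎

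When only the tracking bound is imposed, no switching or learning is needed.

**Theorem 2:** Let Assumptions 1 and 2 hold. Let $y_d$, $\rho$ and $1/\rho$ be regular on $[0,\infty)$, and let $|x_1(0)-y_d(0)|<\rho(0)$. Apply (4) with $j=1$, $\alpha_0=y_d$ and $\psi_1=\rho$. For every disturbance, the solution is global, $x$, $u$ and all $k_i$ are bounded, and $\sup_t|y-y_d|/\rho<1$.

**Proof.** Apply Lemma 2 on the maximal interval of existence. ∎

Now let $x_i\in\mathbb R^{n_i}$ and $u\in\mathbb R^{n_{n+1}}$ have arbitrary known dimensions. Each scalar equation has its own disturbance and bound, and (2) is read with Euclidean norms. Replace Assumption 2 by

$$\inf_v\,\langle s,f_i(\bar x_i,v)\rangle=-\infty\qquad\text{for all }i,\ \bar x_i\text{ and }s\ne0.\tag{16}$$

This holds if $f_i(\bar x_i,\cdot)$ is onto, for example if it is affine with a state-dependent gain matrix of full row rank.

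Let $\Gamma_r$ be a smooth $2\pi$-periodic curve in $\mathbb R^{n_{i+1}}$ that passes within $1/r$ of every point of $B(0,r)$. Let the sequence $r(\ell)$ take every positive integer value infinitely often. Let $\chi$ be smooth, equal to $1$ on $[0,8]$ and supported in $(-1,9)$. In (4), use $k_i=1/(1-|z_i|^2)$ and

$$\alpha_i=c_i+\sum_{\ell\ge1}\chi(k_i-10\ell)\,\Gamma_{r(\ell)}(k_i+\zeta_i).\tag{17}$$

In $\mathcal L$, replace $n$ by the total state dimension. Put $U=(b/n_{n+1})\mathbb Z^{n_{n+1}}\cap B(0,m)$.

**Theorem 3:** With these changes, Theorem 1 i)–iii) and Theorem 2 hold for multivariable plants satisfying (16).

**Proof.** We first reprove the bound on $k$ in Lemma 2. Now $\dot k=2k^2\langle z,f_i+g\rangle/\psi$. Apply compactness to $K\times\{1/2\le|z|\le1\}$. By (16), there are $\lambda>0$ and a finite set $V$ such that each $(\xi,z)$ in this set has some $v\in V$ with

$$\langle z',f_i(\xi',v')\rangle\le-C-1\quad\text{whenever }|(\xi',z')-(\xi,z)|\le\lambda,\ |v'-v|\le\lambda.$$

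Fix an integer $r>\max\{2/\lambda,\max_V|v-c|\}$. Consider a layer $\kappa\le k\le\kappa+8$ with $\kappa=10\ell$ and $r(\ell)=r$. In this layer $\alpha=c+\Gamma_r(k+\zeta)$, so $x_{i+1}$ is bounded independently of $\ell$. Hence there is $\sigma>0$, independent of $\ell$, such that $(\bar x_i,z)$ moves by at most $\lambda$ in time $\sigma$ while in the layer. Choose $\ell$ so that $\kappa>\max\{k(t_0),2/\lambda,\bar\psi,2\pi/\sigma\}$.

On an interval $[t',t'']$ of length at most $\sigma$ spent in the layer, choose $v$ for $(\bar x_i(t'),z(t'))$. Choose $\varphi$ with $|c+\Gamma_r(\varphi)-v|<\lambda/2$. Near any time at which $k+\zeta\in\varphi+2\pi\mathbb Z$, we have $\dot k+\dot\zeta\le-2k^2/\bar\psi+k<0$. This gives (7) with $2\pi$ in place of $3\pi$. Since $2\pi<8$, the subdivision in Step 3 shows that $k$ cannot cross the layer.

The rest of Lemma 2 and the proofs of Lemmas 1 and 3 are unchanged. In Lemma 4, minimize over $U\cap B(0,R)$. Rounding each input coordinate toward zero gives (13), and the sum runs over all scalar equations. The proofs of the two theorems then apply as written. ∎

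## V. Examples and Discussion

Consider $f_1=x_2+x_1x_2^3$, which has the form used in [1]. It is onto in $x_2$ for every $x_1$. Its direction for large $x_2$ reverses with the sign of $x_1$, and $\partial f_1/\partial x_2$ has zeros for $x_1<0$. Moreover $\min_{|x_1|\le1}f_1=x_2-|x_2|^3\le1$. No single value of $x_2$ gives a large positive velocity on this compact set, as a high-gain property would require. The function is nevertheless admissible in Theorems 1 and 2.

We now show that the violations allowed in Theorem 1 are unavoidable. Here a controller is any deterministic rule under which $u$ on $[0,t]$ is determined by $x$ on $[0,t]$, with unique closed-loop solutions.

**Theorem 4:** Let $n=2$, $y_d=0$, $\rho=\Psi_1=\Psi_2=1$ and $x(0)=0$.

i) Let $\mathcal P$ be the family

$$\dot x_1=x_2+\delta_1(x_1)\nu_1,\qquad\dot x_2=u,$$

where $\delta_1\ge0$ is smooth and bounded and vanishes on some open subinterval of $(-1,1)$. Each plant is strictly feasible. For each $T>0$, a controller that knows the plant can keep $|x_1|<1$ always and $|x_2|<1$ for $t\ge T$.

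Suppose, however, that one controller keeps $|x_1|<1$ on $[0,\infty)$ for all these plants and all disturbances. Then for all $C>0$ and $N\ge1$, some plant and disturbance give $|x_2|\ge C$ at some time in each interval $[j,j+1)$, $j=0,\dots,N-1$.

ii) The two plants $\dot x_1=x_1+x_2\pm\frac34+\frac34\nu_1$, $\dot x_2=u$ are strictly feasible. There is no controller and no time $T$ such that $x(t)\in\Omega_t$ for all $t\ge T$, both plants and all disturbances.

**Proof i).** Let $c$ be the centre of an interval on which $\delta_1=0$. The feedback $u=-(x_1-c)-2x_2$ has a small invariant Lyapunov ellipse around $(c,0)$, lying over that interval and inside the constraints. The ellipse remains invariant under small additive disturbances, which gives strict feasibility. By Lemma 3 it can be reached before time $T$ with $|x_1|<1$.

For the lower bound, put $D=C+3$ and $J_0=(-1,1)$. We construct nested open intervals $J_j$ and closed-loop histories on $[0,j]$ with the following property: the signal $d=\dot x_1-x_2$ satisfies $|d|\le D$ and vanishes whenever $x_1\in J_j$. Every plant in $\mathcal P$ with $\delta_1=D$ outside $J_j$ reproduces such a history, with $\nu_1=d/D$.

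Given the history up to time $j$, let $c$ be the midpoint of $J_j$. Suppose $x_1(j)\ge c$, the other case being symmetric. Let $J_{j+1}$ be the open left half of $J_j$, and take a plant in $\mathcal P$ with $\delta_1=D$ outside $J_{j+1}$. From time $j$, apply $\nu_1=1$ until $|x_2|\ge C$, and then $\nu_1=0$ until time $j+1$.

While $\nu_1=1$, we have $\dot x_1>3$ and $x_1\notin J_{j+1}$. Since $|x_1|<1$, the inequality $|x_2|\ge C$ must occur before time $j+2/3$. The extended history has the required property, and $N$ such steps prove the claim.

**Proof ii).** Take $\eta=1/20$ and $e=x_1\pm3/4$. A strategy starting from $e=x_2=0$ can maintain $x_2=-9e$, with $u=-9\dot e-\eta\nu_2$. Then $\dot e=-8e+0.8\nu_1$, so $|e|\le0.1$, $|x_1|\le0.85$, $|x_2|\le0.9$, and $u$ is bounded. This proves strict feasibility.

With $\nu_1=\mp1$ on $[0,T]$, the two plants produce the same history. If $x_1(T)\ge0$, take the upper sign and $\nu_1=1$ from then on. While the constraints hold, $\dot x_1\ge x_1+1/2$, so they fail by time $T+2$. The case $x_1(T)<0$ is symmetric. ∎

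*Remark 3:* In i), replace $\Psi_2$ by the pure state bound $1+\omega(t)x_2^2$, where $\omega\ge0$ is continuous, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. A controller that knows the plant then meets all constraints at all times, while no single controller does so throughout $\mathcal P$. Thus $\varepsilon=0$ is impossible in Theorem 1, even from an initial state that is safe for a model-based controller. □

*Remark 4:* Theorem 1 determines what is achievable, but its controller is expensive. Transfers can produce very large states and inputs, and the grid grows exponentially with $n$. For time-invariant $\Omega_t$, the family $(G_l)$ is found by a finite fixed-point iteration. In general it depends on the whole future of the constraints. □

## VI. Conclusion

For locally Lipschitz pure feedback systems with surjective right-hand sides, one model-free state feedback keeps a prescribed tracking bound and confines violations of pure state constraints to an arbitrarily short total time. Under strict feasibility the violations stop and the signals are bounded. Feasibility is necessary for this, and deterministic model-free control cannot in general avoid the violations. The results do not cover feasible problems with zero margin, noisy measurements, or comparison with controllers that exploit a bound on the rate of the disturbance.
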